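\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propn}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Instability of Planar Switched Systems with Pointwise Stable Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the planar Markus--Yamabe theorem does not extend to arbitrary switching. We construct two polynomial vector fields on the plane, vanishing at the origin, whose Jacobians commute at every point and have eigenvalues with real parts at most $-1/20$, and for which switching produces a nonzero periodic solution. The switched linear system obtained by freezing the Jacobians at any one point is therefore uniformly asymptotically stable, while the nonlinear system is not globally asymptotically stable. In a second example, of class $\mathcal C^1$, the two Jacobians at each point are in addition simultaneously diagonalizable over $\RR$. A third example consists of homogeneous polynomials, without the commutation property. Its frozen systems are stable at every nonzero point, and it has periodic solutions arbitrarily close to the origin. Thus the planar criterion of Shevchenko and Liu, which they apply to nonlinear systems at the origin and at infinity, does not become a test for global stability when applied at every point.
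\end{abstract}

\end{frontmatter}

\section{Introduction}\label{section:intro}

Many models in engineering and the sciences alternate between several sets of differential equations, on a schedule that the modeller does not know. Such a model is called a switched system (\cite{liberzon}). It is given by finitely many $\mathcal C^1$ vector fields $f_p$, $p\in\mathcal P$, and has the form
\begin{equation}\label{eq:system}
    \dot x(t)=f_{\sigma(t)}(x(t)),
\end{equation}
where the switching signal $\sigma:[0,\infty)\to\mathcal P$ is piecewise constant, with finitely many jumps in each bounded interval. We work in $\RR^2$ and assume that $f_p(0)=0$ for all $p$.

For linear subsystems in the plane, stability under arbitrary switching is well understood (\cite{boscain,filippov,holcman}). Shevchenko and Liu recently gave an explicit necessary and sufficient criterion for any finite number of subsystems (\cite{SL}, Theorem 3.5), and they transferred it to nonlinear systems in two ways. Applied to the Jacobians at the origin, it yields local asymptotic stability (\cite{SL}, Theorem 4.2). Applied to the linear parts at infinity of asymptotically linear subsystems, it yields a bounded attracting region (\cite{SL}, Theorem 4.3). Neither result excludes periodic solutions at intermediate distances.

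The natural way to fill this gap is to apply the criterion everywhere. We say that \eqref{eq:system} \emph{passes the Jacobian test at $x$} if the frozen system
\begin{equation}\label{eq:frozen}
    \dot\xi(t)=Df_{\sigma(t)}(x)\,\xi(t)
\end{equation}
is uniformly asymptotically stable under arbitrary switching. Must a system which passes the test at every point be globally asymptotically stable under arbitrary switching?

For a single subsystem this is the problem of Markus and Yamabe (\cite{MY}). Its answer is positive in the plane (\cite{fessler,glutsyuk,gutierrez}) and negative in dimensions three and higher, even for polynomial vector fields (\cite{cima}; see \cite{CR} for polynomial examples with periodic orbits). So the plane, where the test can be carried out explicitly, is also the only dimension above one in which it could be valid.

Earlier work related to this question falls into two groups. The first gives sufficient conditions for stability. Commuting Hurwitz matrices have a common quadratic Lyapunov function (\cite{NB}), as do Hurwitz matrices generating a solvable Lie algebra (\cite{LHM}). Globally asymptotically stable vector fields remain stable under switching if their flows commute (\cite{mancilla}). The same holds for two smooth planar fields that are nowhere parallel away from the origin (\cite{BCS}).

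The second group consists of counterexamples. Angeli and Liberzon (\cite{AL}) showed that a common triangular structure does not suffice for nonlinear systems, but their Jacobians are not Hurwitz everywhere. The Markus--Yamabe property also fails for discontinuous piecewise linear systems (\cite{LM}; see \cite{MS} for further references and a hybrid version). There the Hurwitz condition is imposed on each piece separately. Linear subsystems cannot answer our question, since for them \eqref{eq:frozen} and \eqref{eq:system} coincide. We are not aware of an earlier planar example which passes the Jacobian test everywhere and is not globally asymptotically stable.

We answer the question in the negative, already for two subsystems of the form
\begin{equation}\label{eq:pair}
    f_+(x)=-x+n(x),\qquad f_-(x)=-x-n(x).
\end{equation}
The matrices $Df_+(x)$ and $Df_-(x)$ commute, so the frozen systems are of the simplest possible kind. In Theorem \ref{thm:polynomial}, $n$ is a polynomial Hamiltonian vector field, all eigenvalues of $Df_\pm(x)$ have real parts at most $-1/20$, and there is a periodic solution with two switches per period. A smooth version of this example equals $-x$ near the origin and near infinity. In Theorem \ref{thm:real}, $n$ is of class $\mathcal C^1$ and every frozen system is diagonal in a suitable real basis. This shows that the test cannot be rescued by demanding more contraction per revolution of the frozen systems, since they do not revolve at all. Theorem \ref{thm:homogeneous} treats homogeneous polynomial subsystems, which are not of the form \eqref{eq:pair} and for which the test is imposed at all nonzero points.

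The paper is organized as follows. Section \ref{section:preliminaries} introduces vector fields that are symmetric along logarithmic spirals. For these fields, prescribing the eigenvalues of the Jacobian amounts to solving a complex Riccati equation, and instability is detected by one integral. Section \ref{section:instability} derives the two main examples from two propositions on such fields. Section \ref{section:consequences} relates the examples to the criterion of \cite{SL} and treats homogeneous systems, and Section \ref{section:conclusion} concludes. The two propositions are proved in \ref{app:A} and \ref{app:B}.

\section{Preliminaries}\label{section:preliminaries}

\subsection{Conventions and known results}

We identify $\RR^2$ with $\CC$ and write $J$ for rotation by $\pi/2$. A matrix is Hurwitz if its eigenvalues have negative real parts. If $A_+$ and $A_-$ commute, then every solution of the corresponding switched linear system has the form $e^{t_+A_+}e^{t_-A_-}\xi(0)$ with $t_\pm\ge0$ and $t_++t_-=t$. Hence the pair \eqref{eq:pair} passes the Jacobian test at $x$ if and only if both eigenvalues of $Dn(x)$ lie in the strip $|\re\lambda|<1$.

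The constructions use the following two published results.

\begin{theorem}[\cite{fessler,glutsyuk,gutierrez}]\label{thm:MY}
Let $f:\RR^2\to\RR^2$ be $\mathcal C^1$, with $f(0)=0$ and $Df(x)$ Hurwitz for all $x$. Then the origin is globally asymptotically stable for $\dot x=f(x)$.
\end{theorem}

\begin{lemma}[Gromov's one-dimensional convex integration; \cite{EM}, \S17.3]\label{lemma:gromov}
Let $I$ be a compact interval, let $\mathcal R\subseteq I\times\RR^q\times\RR^q$ be open, and let $c:I\to\RR^q$ be smooth. Let $v:I\to\RR^q$ be continuous, with $v=c'$ at the endpoints and $(t,c(t),v(t))\in\mathcal R$ for all $t$. Suppose that, for all $t$, $c'(t)$ lies in the convex hull of the path component of $v(t)$ in $\{y:(t,c(t),y)\in\mathcal R\}$. Then $c$ is a uniform limit of $\mathcal C^1$ maps $\tilde c$ which satisfy $(t,\tilde c(t),\tilde c'(t))\in\mathcal R$ for all $t$ and have the same values and derivatives as $c$ at the endpoints.
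\end{lemma}

\subsection{Analysis of vector fields with spiral symmetry}

Maps that commute with a logarithmic spiral flow are a familiar source of examples in quasiconformal theory (\cite{AIM}), and we borrow this symmetry. Fix $k>0$. For $x=e^{s+i\theta}$ put
\[
    \varphi=\theta-ks\in\RR/2\pi\ZZ .
\]
Then $(s,\varphi)$ are coordinates on $\CC\setminus\{0\}$, and the level curves of $\varphi$ are logarithmic spirals. A \emph{profile} is a continuous function $c=a+ib:\RR/2\pi\ZZ\to\CC$. We associate to it
\[
    n_c(x)=x\,c(\varphi),\qquad w=b-ka=\im\big((1-ik)c\big).
\]
Primes denote derivatives with respect to $\varphi$. Where $c$ is differentiable, we write $\chi(\lambda)=\lambda^2-\tau\lambda+d$ for the characteristic polynomial of $Dn_c$.

\begin{lemma}\label{lemma:jacobian}
The trace $\tau$ and the determinant $d$ depend only on $\varphi$, and
\begin{equation}\label{eq:trdet}
    \tau=2a+w',\qquad d=a(a+w')+b\Big(b+\frac{w'}{k}\Big)-\frac{1+k^2}{k}\,bb'.
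\end{equation}
Moreover,
\begin{equation}\label{eq:riccati}
    (1-ik)\,b\,c'=-\chi(c),
\end{equation}
and wherever $b\ne0$,
\begin{equation}\label{eq:first_integral}
    \chi(1)=|c-1|^2\,\big(\varphi+\arg(c-1)-k\log|c-1|\big)'.
\end{equation}
\end{lemma}

\begin{proof}
In the orthonormal frame $(e^{i\theta},ie^{i\theta})$,
\begin{equation}\label{eq:matrix}
    Dn_c=\begin{pmatrix}a-ka'&a'-b\\ b-kb'&a+b'\end{pmatrix}.
\end{equation}
Put $v=(1-ik)c'=(a'+kb')+iw'$. Then \eqref{eq:matrix} gives
\[
    \tau=2a+\im v,\qquad d=|c|^2+a\im v-b\re v=|c|^2+\im(\bar c\,v).
\]
Substituting $a'=(b'-w')/k$ yields \eqref{eq:trdet}. Since $c^2-2ac+|c|^2=0$, we have $\chi(c)=-c\im v+a\im v-b\re v=-bv$, which is \eqref{eq:riccati}. Finally, $\chi(1)$ is the determinant belonging to the profile $c-1$. It therefore equals $|c-1|^2\big(1+\im(v/(c-1))\big)$, which is \eqref{eq:first_integral}.
\end{proof}

\begin{remark}\label{rmk:control}
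A real monic quadratic is determined by its value at one nonreal point. So for fixed $c$ with $b\neq0$, equation \eqref{eq:riccati} is an affine bijection between $c'\in\CC$ and $(\tau,d)\in\RR^2$. Off the real axis we may therefore prescribe the eigenvalues of $Dn_c$ and solve for the profile. Note also that for a smooth profile, \eqref{eq:matrix} shows that the matrices $Dn_c(x)$, $x\ne0$, form a compact set.
\end{remark}

\subsection{Reduction to a scalar integral}

In the coordinates $(s,\varphi)$, the subsystems $\dot x=-x\pm n_c(x)$ become
\begin{equation}\label{eq:coordinates}
    \dot s=-1\pm a(\varphi),\qquad \dot\varphi=k\pm w(\varphi).
\end{equation}
We use the sign $+$ for $0\le\varphi<\pi$ and the sign $-$ for $\pi\le\varphi<2\pi$. Call the profile $c$ \emph{expanding} if $k+w>0$ on $[0,\pi]$, $k-w>0$ on $[\pi,2\pi]$, and
\begin{equation}\label{eq:Gamma}
    \Gamma(c):=\int_0^\pi\frac{a-1}{k+w}\,d\varphi+\int_\pi^{2\pi}\frac{-a-1}{k-w}\,d\varphi>0 .
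\end{equation}
The number $\Gamma(c)$ is the increase of $\log|x|$ while $\varphi$ goes from $0$ to $2\pi$. For fixed $k$, the expanding profiles form an open set in the uniform norm.

The next lemma closes an expanding trajectory into a periodic one. Its Jordan curve argument is adapted from the proof of Theorem 4.1 in \cite{SL}.

\begin{lemma}\label{lemma:closing}
Let $c$ be a smooth expanding profile. There exist a compact annulus $N\subseteq\CC\setminus\{0\}$ and $\epsilon>0$ with the following property. Suppose that $g_\pm$ are $\mathcal C^1$ vector fields on $\RR^2$ with $|g_\pm(x)-(-x\pm n_c(x))|<\epsilon$ on $N$, and that the origin is globally asymptotically stable for $g_+$. Then switching between $g_+$ and $g_-$ produces a nonzero periodic solution with two switches per period.
\end{lemma}

\begin{proof}
Choose $N$ so that its interior contains the segment $\{\varphi=0,\ 0\le s\le\Gamma(c)+1\}$ and the solution of \eqref{eq:coordinates} from $(s,\varphi)=(0,0)$ to $(\Gamma(c),2\pi)$. For small $\epsilon$, the coordinate $\varphi$ strictly increases along $g_+$ in $N\cap\{0\le\varphi\le\pi\}$ and along $g_-$ in $N\cap\{\pi\le\varphi\le2\pi\}$. By continuous dependence, the same switching rule applied to $g_\pm$ gives a trajectory which is a graph $s=S(\varphi)$, $0\le\varphi\le2\pi$, with $S(0)=0<S(2\pi)<\Gamma(c)+1$.

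This graph and the segment $\Sigma=\{\varphi=0,\ 0<s<S(2\pi)\}$ form a Jordan curve around the origin. A point with $0<\varphi<2\pi$ is inside the curve exactly when $s<S(\varphi)$. Hence $g_+$ crosses $\Sigma$ from the inside to the outside, and the $g_+$-trajectory starting at the endpoint $x_1$ of the graph is outside for small positive times. That trajectory tends to the origin, so it meets the Jordan curve at a first positive time, at a point $x_2$. It cannot arrive at $\Sigma$ from the outside, so $x_2$ lies on the graph. Also $x_2\ne x_1$, because $g_+$ has no closed orbits. Follow the graph from $x_2$ to $x_1$, then follow $g_+$ back to $x_2$. The resulting loop consists, cyclically, of one $g_-$-arc and one $g_+$-arc.
\end{proof}

\section{Instability analysis}\label{section:instability}

\subsection{Analysis with constant divergence}\label{subsection:divergence}

We first look for expanding profiles with $\tau\equiv0$, for which both subsystems have divergence $-2$. The following proposition is proved in \ref{app:A}.

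\begin{propn}\label{propn:hamiltonian}
For every sufficiently small $k>0$ there is a smooth expanding profile with $\tau\equiv0$ and $d>-(19/20)^2$ everywhere.
\end{propn}

Informally, the switches are placed on two spirals along which both subsystems point straight at the origin. Their speeds there are close to $|x|/16$ and $31|x|/16$, and each switch replaces the slow subsystem by the fast one. The flux through a thin band of trajectories is therefore multiplied by about $31$ at each switch, and it decays like $e^{-2t}$ between switches. The work lies in travelling from one spiral to the other quickly enough without violating the bound on the eigenvalues.

\begin{theorem}\label{thm:polynomial}
There is a polynomial $H:\RR^2\to\RR$ with $\nabla H(0)=0$ such that the subsystems
\[
    f_\pm(x)=-x\pm J\nabla H(x)
\]
have the following properties.
\begin{enumerate}
\item For every $x\in\RR^2$, the matrices $Df_+(x)$ and $Df_-(x)$ commute, and their eigenvalues have real parts at most $-1/20$. In particular, the system passes the Jacobian test at every point.
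\item The switched system has a nonzero periodic solution with two switches per period.
\end{enumerate}
There is also a $\mathcal C^\infty$ function $H$ with compact support in $\RR^2\setminus\{0\}$ which has both properties.
\end{theorem}

\begin{proof}
The characteristic polynomial of $JD^2H$ is $\lambda^2+\det D^2H$. Thus the first property holds whenever
\begin{equation}\label{eq:hessian}
    \inf_{\RR^2}\det D^2H>-(19/20)^2 .
\end{equation}
Take $c$ from Proposition \ref{propn:hamiltonian} and $N,\epsilon$ from Lemma \ref{lemma:closing}. By Theorem \ref{thm:MY} and that lemma, it suffices to find $H$ with $\nabla H(0)=0$ which satisfies \eqref{eq:hessian} and
\begin{equation}\label{eq:close}
    |J\nabla H-n_c|<\epsilon\quad\text{on }N.
\end{equation}

\textit{\underline{Step 1.}} Put $H_c=\frac12r^2w(\varphi)$, where $r=|x|$. Since $\tau=0$ means $w'=-2a$, we have
\[
    r^{-1}\partial_rH_c=w-\tfrac k2w'=b,\qquad -r^{-2}\partial_\theta H_c=a .
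\]
Hence $J\nabla H_c=n_c$ and $\det D^2H_c=d$. Let $\psi:\RR\to[0,1]$ be smooth and compactly supported, with $\psi=1$ on $[-1,1]$. For $\nu>0$ put $H_0=\psi(\nu\log r)H_c$, extended by $0$ at the origin. The functions $H_c/r^2$, $\nabla H_c/r$ and $D^2H_c$ are bounded, so
\[
    D^2H_0=\psi(\nu\log r)\,D^2H_c+O(\nu)
\]
uniformly. For small $\nu$, the function $H_0$ satisfies \eqref{eq:hessian} and equals $H_c$ near $N$. This proves the last assertion of the theorem.

\textit{\underline{Step 2.}} Choose $R$ so that the support of $H_0$ lies in $\{r<R\}$. For small $\nu_1>0$, the function $H_1=H_0+\nu_1r^2$ still satisfies \eqref{eq:hessian} and \eqref{eq:close}, and $D^2H_1=2\nu_1I$ for $r\ge R$. Polynomials are dense in $\mathcal C^2(\{r\le3R\})$. So there is a polynomial $Q$ with $\nabla Q(0)=0$ which satisfies \eqref{eq:close}, has $\det D^2Q>-(19/20)^2$ for $r\le R$, and has positive definite Hessian for $R\le r\le3R$. Put
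\[
    H=Q+\Big(\frac{r}{2R}\Big)^{2j}.
\]
As $j\to\infty$, the added term tends to zero in $\mathcal C^2(\{r\le R\})$. Its Hessian is everywhere at least $\frac{j}{2R^2}\big(\frac r{2R}\big)^{2j-2}I$. For large $j$ this scalar factor exceeds $\|D^2Q\|$ throughout $\{r\ge3R\}$, because $D^2Q$ has polynomial growth. Hence $D^2H$ is positive definite for all $r\ge R$, and the polynomial $H$ satisfies \eqref{eq:hessian} and \eqref{eq:close}.
\end{proof}

\subsection{Analysis with real eigenvalues}\label{subsection:real}

The construction behind Theorem \ref{thm:polynomial} uses eigenvalues with large imaginary parts. One might suspect that rapid rotation of the frozen systems causes the instability. The next proposition, proved in \ref{app:B}, shows that no rotation is needed.

\begin{propn}\label{propn:real}
For every sufficiently small $k>0$ there is a smooth expanding profile such that $Dn_c(x)$ has two distinct eigenvalues in $(-1,1)$ for all $x\ne0$.
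\end{propn}

The proof first builds an expanding profile whose eigenvalues lie in the open unit disc. The real monic quadratics with both roots in that disc are exactly the convex combinations of those with distinct roots in $(-1,1)$. By Remark \ref{rmk:control}, small rapid oscillations of the profile can then make the eigenvalues real.

\begin{theorem}\label{thm:real}
There exist $\eta>0$ and a globally Lipschitz $\mathcal C^1$ map $n:\RR^2\to\RR^2$, smooth away from the origin and with $n(0)=0$, such that the subsystems \eqref{eq:pair} have the following properties.
\begin{enumerate}
\item For every $x\in\RR^2$, the matrices $Df_+(x)$ and $Df_-(x)$ are simultaneously diagonalizable over $\RR$, with eigenvalues in $[-2+\eta,-\eta]$.
\item The switched system has a nonzero periodic solution with two switches per period, and a solution that grows exponentially.
\end{enumerate}
\end{theorem}

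\begin{proof}
Take $c$ from Proposition \ref{propn:real}. For $\nu>0$ put
\[
    n=\mu\,n_c,\qquad \mu(x)=\Big(\frac{|x|^2}{1+|x|^2}\Big)^{\nu},\qquad n(0)=0 .
\]
Since $|x|\,|\nabla\mu|\le2\nu\mu$, we have $Dn=\mu\,(Dn_c+O(\nu))$ uniformly away from the origin. Therefore $n$ is globally Lipschitz and $\mathcal C^1$, with $Dn(0)=0$. The matrices $Dn_c(x)$ form a compact subset of the open set of matrices with distinct eigenvalues in $(-1,1)$. As $0\le\mu\le1$, the first property holds for small $\nu$ and some $\eta>0$.

As $\nu\to0$, $\mu\to1$ uniformly on compact annuli. Theorem \ref{thm:MY} and Lemma \ref{lemma:closing} then give the periodic solution. Finally, the equations of motion are \eqref{eq:coordinates} with $a,w$ replaced by $\mu a,\mu w$, and $\mu\to1$ as $s\to\infty$. So if we start at $\varphi=0$ with $s$ large and switch as before, each circuit in $\varphi$ increases $s$ by at least $\Gamma(c)/2$. The times between switches are bounded above and below by positive constants. This gives an admissible switching signal and an exponentially growing solution.
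\end{proof}

\section{Consequences and extensions}\label{section:consequences}

\subsection{Limits of the planar linear criterion}

The compactly supported version of Theorem \ref{thm:polynomial} has $f_\pm(x)=-x$ near the origin and near infinity. It is thus locally asymptotically stable and has a bounded attracting region, as in Theorems 4.2 and 4.3 of \cite{SL}. These two conclusions cannot be joined into global stability by testing the Jacobians in between. The failure also survives perturbations, which may destroy the special form \eqref{eq:pair}.

\begin{corollary}\label{cor:open}
Let $f_\pm$ be the subsystems given by the compactly supported function $H_0$ in the proof of Theorem \ref{thm:polynomial}. Let $g_\pm$ be $\mathcal C^1$ vector fields with $g_\pm(0)=0$. If $\sup_x\|Dg_\pm(x)-Df_\pm(x)\|$ is small enough, then the switched system defined by $g_\pm$ passes the Jacobian test at every point and has a nonzero periodic solution.
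\end{corollary}

\begin{proof}
The pairs $(Df_+(x),Df_-(x))$ form a compact set. Each has a strict common quadratic Lyapunov function (\cite{NB}), which also serves for nearby pairs. So $g_\pm$ pass the test everywhere. They are close to $f_\pm$ on $N$, so Theorem \ref{thm:MY} and Lemma \ref{lemma:closing} apply.
\end{proof}

\begin{remark}
The criterion of \cite{SL} has two conditions. The first excludes growth by moving back and forth within a sector. The second requires the worst-case growth factor over a full revolution to be less than one, whenever a full revolution is possible. In Theorem \ref{thm:real} every frozen system has invariant lines, so the second condition is vacuous at every point. Replacing its threshold $1$ by any smaller positive number therefore does not make the Jacobian test valid.
\end{remark}

\subsection{Extension to homogeneous switched systems}

Theorem 4.4 and Corollary 4.5 of \cite{SL} propose to decide the stability of homogeneous systems of degree $\beta>1$ from the matrices $Df_p(0)$. These matrices vanish when $\beta>1$, so those statements cannot hold as written: for instance, $\dot x=-|x|^2x$ is asymptotically stable and has zero linearization. Euler's identity $\beta f_p(x)=Df_p(x)x$ suggests testing the Jacobians at all nonzero points instead. This repair fails as well.

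\begin{theorem}\label{thm:homogeneous}
For every sufficiently large odd $\beta$ there are two globally asymptotically stable homogeneous polynomial vector fields $f_\pm$ of degree $\beta$ on $\RR^2$ such that the switched system passes the Jacobian test at every $x\neq0$ and has nonzero periodic solutions in every neighbourhood of the origin.
\end{theorem}

\begin{proof}
Let $h(t)=\frac1{2\pi}\int_0^{2\pi}|\cos^2\psi-t\sin^2\psi|\,d\psi$. Then $h(0)=\frac12$, and $h'(0)=-\frac12$ by dominated convergence. Fix $t>0$ with $h(t)<\frac12$, and fix $\gamma$ with $4h(t)/\pi<\gamma<2/\pi$. The mean of $|\cos2\theta|$ is $2/\pi$. So, by uniform approximation, there is a real trigonometric polynomial $g$ in $2\theta$, with mean zero, such that
\[
    g(\theta)+2h(t)|\cos2\theta|<\gamma\quad\text{for all }\theta .
\]
In this proof primes denote derivatives in $\theta$. Define real trigonometric polynomials $a_\pm,b_\pm$ in $2\theta$ by
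\[
    a_\pm=-\gamma\pm\cos2\theta,\qquad b_\pm'=g\mp t\cos2\theta,\qquad b_\pm(0)=0 .
\]
Then for every $\theta$,
\begin{equation}\label{eq:average}
    \frac1{2\pi}\int_0^{2\pi}\max_\pm\big(a_\pm\cos^2\psi+b_\pm'\sin^2\psi\big)\,d\psi=\frac{g-\gamma}{2}+h(t)|\cos2\theta|<0 .
\end{equation}
For $x=re^{i\theta}$ and $\epsilon>0$ put
\[
    f_\pm(x)=r^{\beta-1}x\,\big(\epsilon a_\pm(\theta)+i(1+\epsilon\beta b_\pm(\theta))\big).
\]
For large odd $\beta$ these are homogeneous polynomials of degree $\beta$. Write $r^{1-\beta}Df_\pm(x)$ in the frame $(e^{i\theta},ie^{i\theta})$ and multiply the first coordinate by $\sqrt\beta$. The matrix becomes
\[
    \sqrt\beta\,(1+\epsilon\beta b_\pm)J+\epsilon\beta E_\pm,\qquad
    E_\pm=\begin{pmatrix}a_\pm&a_\pm'/\sqrt\beta\\0&b_\pm'+a_\pm/\beta\end{pmatrix}.
\]
Let $e_\psi=(\cos\psi,\sin\psi)^\top$. By \eqref{eq:average}, for all large $\beta$ the integral $\int_0^{2\pi}\max_\pm e_\psi^\top E_\pm e_\psi\,d\psi$ is negative, uniformly in $\theta$. Fix such a $\beta$. In the new coordinates and after rescaling time by $r^{\beta-1}$, every nonzero solution $\xi=|\xi|e_\psi$ of the frozen system satisfies
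\[
    \dot\psi=\sqrt\beta+O(\epsilon),\qquad
    \frac{d\log|\xi|}{d\psi}\le\epsilon\sqrt\beta\,\max_\pm e_\psi^\top E_\pm e_\psi+O(\epsilon^2),
\]
uniformly in $\theta$ and in the switching signal. For small $\epsilon$, each revolution takes bounded time and contracts $|\xi|$ by a fixed factor. So the test is passed at every $x\ne0$.

For the nonlinear subsystems, $\dot\theta>0$ and $d\log r/d\theta=\epsilon a_\pm(\theta)+O(\epsilon^2)$. Under either one alone, $\log r$ changes by $-2\pi\gamma\epsilon+O(\epsilon^2)$ per revolution, so both are globally asymptotically stable. Now use $f_+$ where $\cos(2\theta-\alpha)>0$ and $f_-$ elsewhere. The change of $\log r$ per revolution is independent of $r$, continuous in $\alpha$, and equal to
\[
    2\pi\epsilon\Big(\frac2\pi\cos\alpha-\gamma\Big)+O(\epsilon^2).
\]
For small $\epsilon$ it is positive at $\alpha=0$ and negative at $\alpha=\pi$. At an intermediate value it vanishes, and then every nonzero solution following this rule is periodic.
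\end{proof}

\begin{remark}
Commuting Jacobians cannot be added to Theorem \ref{thm:homogeneous}. If $Df_+(x)$ and $Df_-(x)$ commute for all $x$, then Euler's identity gives $Df_+f_-=Df_-f_+$. The two flows then commute, and the switched system is asymptotically stable (\cite{mancilla}). This explains the role of the twist $k>0$ in Section \ref{section:instability}: it lets the Jacobians commute while the flows do not.
\end{remark}

\section{Conclusion}\label{section:conclusion}

For a single planar vector field, stability of all frozen Jacobians implies global asymptotic stability. Theorem \ref{thm:polynomial} shows that this implication is lost with a second subsystem, even for polynomial fields with commuting Jacobians and a uniform spectral margin. Theorem \ref{thm:real} shows that, for $\mathcal C^1$ fields, it is lost even when every frozen system is diagonalizable over $\RR$. Theorem \ref{thm:homogeneous} rules out the corresponding test for homogeneous systems of large odd degree. We have not tried to optimize the margin $1/20$, and we do not determine whether some margin smaller than one restores global stability for pairs of the form \eqref{eq:pair}. We also leave open whether the example of Theorem \ref{thm:real} can be made smooth at the origin.

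\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Technical proofs from Section \ref{subsection:divergence}}\label{app:A}

We assemble profiles from arcs along which $\chi$ is constant. Let $\chi$ be a real monic quadratic, let $m>0$, and let $c(t)$ solve
\begin{equation}\label{eq:flow}
    \frac{dc}{dt}=m(1+ik)\chi(c)
\end{equation}
with $b>0$ except possibly at the endpoints. Traverse it in the direction of \emph{decreasing} $t$, and reparametrize it by
\begin{equation}\label{eq:length}
    d\varphi=-m(1+k^2)\,b\,dt .
\end{equation}
Then \eqref{eq:riccati} holds, so by Remark \ref{rmk:control} the characteristic polynomial of $Dn_c$ is $\chi$. We call this a \emph{$\chi$-arc}. Its \emph{length} is the length of its $\varphi$-interval. We also allow \emph{pauses}, that is, intervals on which $c\equiv ib$ with $b>0$. On a pause, $\chi=\lambda^2+b^2$.

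A \emph{chain} is a continuous concatenation of finitely many arcs and pauses, running from $-1+\delta$ to $1-\delta$ for some $\delta\in(0,1)$, such that $b>0$ except at the two ends and $\tau=0$ on the first and last arcs. A chain of length $\pi$ extends to a profile by $c(\varphi+\pi)=-c(\varphi)$. This shift replaces $(\tau,d)$ by $(-\tau,d)$, and it makes the two integrals in \eqref{eq:Gamma} equal. Along a chain we write
\begin{equation}\label{eq:W}
    W=k+w=b+k(1-a)=\im\big((1-ik)(c-1)\big),\qquad\text{so that}\qquad W'=\tau-2a .
\end{equation}

The arcs with $\chi=\lambda^2-1$ are explicit. If $\zeta=\rho e^{i\alpha}$ is a constant multiple of $e^{(1+ik)t}$, then $c=(1+\zeta)/(1-\zeta)$ solves \eqref{eq:flow} with $m=\frac12$, and
\begin{equation}\label{eq:loxodrome}
    a=\frac{1-\rho^2}{|1-\zeta|^2},\qquad
    b=\frac{2\rho\sin\alpha}{|1-\zeta|^2},\qquad
    W=\frac{2\rho\,(\sin\alpha-k\cos\alpha+k\rho)}{|1-\zeta|^2}.
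\end{equation}
If $\alpha=\pi$ and $\rho>1$, then $c=-1+\delta$ with $\delta=2/(1+\rho)$. If $\rho=1$, then $c=i\cot(\alpha/2)$. By \eqref{eq:first_integral}, a concatenation of arcs with $\chi(1)=0$ that runs from $-1+\delta$ to a point $c_1$ through the upper half-plane has length
\begin{equation}\label{eq:total_length}
    \pi-\arg(c_1-1)+k\log\frac{|c_1-1|}{2-\delta},\qquad \arg(c_1-1)\in(0,\pi).
\end{equation}

The derivative of a chain may be unbounded at its ends. The following lemma smooths it with an arbitrarily small loss in the spectral condition.

\begin{lemma}\label{lemma:smoothing}
Let $K\subseteq\RR^2$ be closed, convex and symmetric under $(\tau,d)\mapsto(-\tau,d)$, with $\{0\}\times[-1,0]\subseteq K$. Let $c$ be the profile given by a chain of length $\pi$ along which $(\tau,d)\in K$. For every $\epsilon>0$ there is a smooth profile $\tilde c$ with $|\tilde c-c|<\epsilon$ whose pair $(\tilde\tau,\tilde d)$ is everywhere within $\epsilon$ of $K$. Moreover, $\tilde\tau(\varphi)=0$ whenever $\tau=0$ almost everywhere on $(\varphi-\epsilon,\varphi+\epsilon)$.
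\end{lemma}

\begin{proof}
The functions $\tau$ and $d$ are piecewise constant. By \eqref{eq:trdet}, $w'$ is bounded, and hence so is $bb'$. Also $kw'=2(w-b)+k\tau$. For $\nu>0$ put
\[
    b_\nu=\operatorname{sign}(b)\big(\sqrt{b^2+\nu^2}-\nu\big),\qquad
    \vartheta=1-\frac{\nu}{\sqrt{b^2+\nu^2}}\in[0,1].
\]
Then $|b_\nu-b|\le\nu$ and $b_\nu b_\nu'=\vartheta\,bb'$. Since $|b_\nu'|\le|bb'|/\nu$, the function $b_\nu$ is Lipschitz. Let $w_\nu$ be the unique $2\pi$-periodic solution of
\[
    kw_\nu'=2(w_\nu-b_\nu)+k\tau .
\]
The difference $u=w_\nu-w$ is a periodic $\mathcal C^1$ solution of $ku'=2(u-(b_\nu-b))$. Evaluating this equation at the extrema of $u$ gives $|u|\le\nu$, and then $|u'|\le4\nu/k$.

Put $a_\nu=(b_\nu-w_\nu)/k$ and $c_\nu=a_\nu+ib_\nu$. This profile is Lipschitz, is $O(\nu)$-close to $c$, and has the same trace $\tau$. Since $(1-\vartheta)|b|\le\nu$, formula \eqref{eq:trdet} shows that its determinant is
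\[
    d_\nu=\vartheta d+(1-\vartheta)\Big(a(a+w')+b\Big(b+\frac{w'}k\Big)\Big)+O(\nu)
         =\vartheta d+(1-\vartheta)\,a(\tau-a)+O(\nu).
\]
On a fixed neighbourhood of $\pi\ZZ$ we have $\tau=0$ and $|a|<1$, so $(\tau,a(\tau-a))=(0,-a^2)\in K$ there. Outside this neighbourhood, $1-\vartheta=O(\nu)$. By convexity, $(\tau,d_\nu)$ is almost everywhere within $O(\nu)$ of $K$.

Fix a small $\nu$, and let $\tilde c$ be the convolution of $c_\nu$ with a nonnegative mollifier. The trace is linear in the profile, so $\tilde\tau$ is the mollification of $\tau$. The determinant is affine in $c'$, with coefficients that are polynomials in $c$. As $c_\nu$ is Lipschitz, $\tilde d$ differs from the mollification of $d_\nu$ by an amount that tends to zero uniformly with the width of the mollifier. Convexity of $K$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propn:hamiltonian}]
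We construct a chain $c$ of length $\pi$ with $\tau=0$ and $d\ge-1$ such that $\frac{15}{16}c$ is expanding.

\textit{\underline{Step 1. The first arc.}} In \eqref{eq:loxodrome} take
\[
    \rho=\tfrac23e^{t-1/3},\qquad \alpha=kt,\qquad 0<t\le\pi/k .
\]
The arc starts at $t=\pi/k$, at the point $-1+\delta$, where $\delta=2/(1+\rho(\pi/k))\to0$ as $k\to0$. We have $W=2k\rho N_k/|1-\zeta|^2$, where
\[
    N_k(t)=\frac{\sin kt}{k}-\cos kt+\rho .
\]
The derivative $\cos kt+k\sin kt+\rho$ of $N_k$ is positive on $[0,\pi/k]$ for small $k$, because $\cos kt>0$ for $t\le1$ and $\rho>1$ for $t\ge1$. As $k\to0$,
\[
    a\to\frac{1+\rho}{1-\rho},\qquad \frac Wk\to\frac{2\rho\,(t-1+\rho)}{(1-\rho)^2}
\]
in $\mathcal C^1([\frac14,\frac12])$. The second limit has a simple zero at $t=\frac13$, where the first equals $5$. Hence for small $k$ there is $t_k\to\frac13$ at which the arc crosses the line $\{W=k\delta\}$ transversally. Since $N_k$ is increasing, $W>0$ on $[t_k,\pi/k]$.

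This line is $\{1-\delta+(1+ik)y:y\in\RR\}$, and the crossing occurs at a value $y_k\to4$. By \eqref{eq:total_length}, the length of the arc from $t=\pi/k$ to $t=t_k$ is
\[
    \pi-(1-\log2)\,k+o(k)<\pi .
\]

\textit{\underline{Step 2. Completing the chain.}} For $D>0$, consider the $(\lambda^2+D)$-arc ending at $1-\delta$. With $m=1/D$ it is given by
\[
    \frac{dc}{dy}=(1+ik)\Big(1+\frac{c^2}{D}\Big),\qquad c(0)=1-\delta,\qquad y\ge0 .
\]
For fixed $k$ and $D\to\infty$, it converges in $\mathcal C^1([0,5])$ to $1-\delta+(1+ik)y$. For large $D$ it therefore has $b>0$ on $(0,5]$, and it meets the first arc at a value of $t$ that tends to $t_k$. Cut both arcs at this point. The second arc has length $O(1/D)$ by \eqref{eq:length}, and along it $W\to k\delta$ uniformly.

For large $D$ we thus have a chain with $W>0$ and length less than $\pi$. We bring the length up to $\pi$ by inserting a pause at the point of the first arc where $\rho=1$. The value of $t$ there is independent of $k$, so $b=\cot(kt/2)\to\infty$ as $k\to0$. Along the whole chain $\tau=0$ and $d\ge-1$.

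\textit{\underline{Step 3. Expansion.}} Let $\gamma=16/15$. Then $k\gamma+w=W+k/15>0$ on $[0,\pi]$. Using $w'=-2a$ and $w(0)=-w(\pi)=k(1-\delta)$, we obtain
\begin{equation}\label{eq:gain}
    \Gamma(c/\gamma)=2\int_0^\pi\frac{a-\gamma}{k\gamma+w}\,d\varphi
    =\log\frac{\gamma+1-\delta}{\gamma-1+\delta}-\gamma\int_0^\pi\frac{2\,d\varphi}{W+k/15}.
\end{equation}
We let $D\to\infty$ first and then $k\to0$. The logarithm tends to $\log31$. In the last integral, the contributions of the second arc and of the pause tend to zero by Step 2. By \eqref{eq:length} and \eqref{eq:loxodrome}, the contribution of the first arc tends, as $D\to\infty$, to
\[
    (1+k^2)\int_{t_k}^{\pi/k}\frac{k^{-1}\sin kt}{N_k(t)+|1-\zeta|^2/(30\rho)}\,dt .
\]
On $[\frac14,1]$ the denominator converges uniformly as $k\to0$, to a function that is positive on $[\frac13,1]$. For $t\ge1$ the integrand is at most $t/(\rho-1)$, which is integrable. By dominated convergence, and with $y=t-\frac13$, the limit as $k\to0$ is
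\[
    I=\int_0^\infty\frac{(y+\frac13)\,dy}{y+\frac23(e^y-1)+\frac1{15}q(y)},\qquad
    q(y)=\frac{(1-\rho)^2}{2\rho}=\frac34e^{-y}-1+\frac13e^y .
\]
The function $q$ is nonnegative, and by convexity $q(y)\ge(1-5y)/12$. So the denominator is at least $(1+295y)/180$ for $0\le y\le1$, and at least $\frac23e^y$ for $y\ge1$. Therefore
\[
    I\le\int_0^1\frac{180y+60}{1+295y}\,dy+\int_1^\infty\frac{3y+1}{2}\,e^{-y}\,dy
    \le\frac{180}{295}+\frac{60}{295}\log296+\frac7{2e}<3.06 .
\]
Since $\gamma I<3.27$ and $\log31>3.43$, the quantity \eqref{eq:gain} is positive for all small $k$, provided that $D$ is large depending on $k$.

Fix such $k$ and $D$, and apply Lemma \ref{lemma:smoothing} with $K=\{0\}\times[-1,\infty)$. For small $\epsilon$, the profile $\frac{15}{16}\tilde c$ is smooth and expanding. It has zero trace, and its determinant is at least $-(15/16)^2(1+\epsilon)>-(19/20)^2$.
\end{proof}

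\section{Technical proofs from Section \ref{subsection:real}}\label{app:B}

Define
\[
    \Delta=\{(\tau,d):|\tau|-1<d<1\},\qquad
    \Delta_\RR=\{(\tau,d):|\tau|<2,\ |\tau|-1<d<\tau^2/4\}.
\]
The open triangle $\Delta$ corresponds to quadratics with both roots in the open unit disc, and $\Delta_\RR$ to quadratics with distinct roots in $(-1,1)$. The set $\Delta_\RR\subseteq\Delta$ is open and path connected. Its closure contains the vertices $(\pm2,1)$ and $(0,-1)$ of $\Delta$, so its convex hull is $\Delta$.

\begin{lemma}\label{lemma:disc}
For every sufficiently small $k>0$ there is a chain of length $\pi$, with $(\tau,d)\in\overline\Delta$, whose profile is expanding.
\end{lemma}

\begin{proof}
The chain consists of three arcs, with polynomials $\lambda^2-1$, $(\lambda-1)^2$ and $\lambda^2$ in this order, and one pause. All asymptotics refer to $k\to0$.

\textit{\underline{Step 1. The middle arc.}} The curve
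\[
    c=1+\frac{k^3(1+ik)}{1-(1+ik)^2t},\qquad 0\le t\le1,
\]
solves \eqref{eq:flow} with $\chi=(\lambda-1)^2$ and $m=k^{-3}$. Along it,
\[
    b=\frac{k^4\big(1+(1+k^2)t\big)}{|1-(1+ik)^2t|^2}>0,\qquad
    W=\frac{2k^4(1+k^2)\,t}{|1-(1+ik)^2t|^2}.
\]
It starts at $t=1$, at the point
\[
    P=1+\frac{ik^2}{2}\cdot\frac{1+ik}{1+ik/2}.
\]
The number $\zeta_P=(P-1)/(P+1)$ has $|\zeta_P|\sim k^2/4$ and $\arg\zeta_P=\frac\pi2+\frac k2+O(k^2)$.

\textit{\underline{Step 2. The first arc.}} In \eqref{eq:loxodrome} take $\zeta=\zeta_Pe^{(1+ik)t}$ for $0\le t\le(\pi-\arg\zeta_P)/k$. This arc runs from $-1+\delta$ to $P$. At its start $\log\rho\sim\pi/(2k)$, so $\delta$ is smaller than every power of $k$. Along the arc $\alpha\in(\frac\pi2,\pi]$. Hence \eqref{eq:loxodrome} gives $W>0$ and $b/W\le\min\{1,1/(k\rho)\}$, where $\rho=|\zeta_P|e^t$. By \eqref{eq:length}, the integral over this arc satisfies
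\begin{equation}\label{eq:T1}
    \int\frac{d\varphi}{W}\le\frac{1+k^2}{2}\Big(\log\frac1{k|\zeta_P|}+1\Big)=\Big(\frac32+o(1)\Big)\log\frac1k .
\end{equation}

\textit{\underline{Step 3. The last arc.}} The curve $c=(1-\delta)/(1-(1+ik)y)$, $y\ge0$, solves \eqref{eq:flow} with $\chi=\lambda^2$ and $m=1/(1-\delta)$. It ends at $1-\delta$, has $b>0$ for $y>0$, and satisfies
\[
    W=k\delta+\frac{k(1-\delta)(1+k^2)\,y^2}{|1-(1+ik)y|^2}>0 .
\]
To see that it meets the middle arc, use the affine coordinates $\big((a-1)/k^3,\ W/k^7\big)$ on $\CC$. With $t=k^3u$ and $0\le u\le1$, the middle arc converges in $\mathcal C^1$ to $u\mapsto(1,2u)$. With $y=k^3v$ and $0\le v\le2$, the last arc converges in $\mathcal C^1$ to $v\mapsto(v,v^2)$. These limits cross transversally at $(1,1)$. So the two arcs meet at a point $Q$ with
\[
    |Q-1|\sim k^3,\qquad W(Q)\sim k^7 .
\]
Cutting both arcs at $Q$, we obtain a chain with $W>0$.

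\textit{\underline{Step 4. The length.}} By \eqref{eq:total_length}, the first two arcs have total length at most $\pi-(3+o(1))\,k\log(1/k)$. On the last arc $W'=-2a\le-1$, so its length is $O(k^7)$. The chain therefore has length less than $\pi$. We bring the length up to $\pi$ by a pause at the point of the first arc where $\rho=1$. At that point $\alpha=\arg\zeta_P+k\log(1/|\zeta_P|)$ tends to $\pi/2$ from above, so $c=ib$ with $b<1$ and $b\to1$. The pairs $(\tau,d)$ along the chain are $(0,-1)$, $(0,b^2)$, $(2,1)$ and $(0,0)$, which all lie in $\overline\Delta$.

\textit{\underline{Step 5. Expansion.}} By \eqref{eq:W},
\[
    \frac{a-1}{W}=-\frac{W'}{2W}-\frac{1-\tau/2}{W}.
\]
We have $\tau=0$ on the first arc and $\tau=2$ on the middle arc. By \eqref{eq:T1}, these two arcs together contribute at least
\[
    \frac12\log\frac{k(2-\delta)}{W(Q)}-\Big(\frac32+o(1)\Big)\log\frac1k=\Big(\frac32+o(1)\Big)\log\frac1k
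\]
to $\frac12\Gamma(c)=\int_0^\pi(a-1)W^{-1}\,d\varphi$. The pause contributes at least $-\pi/b$, which is bounded. On the last arc the integrand is at least $-1/k$, because $W\ge k(1-a)$, so that arc contributes at least $-O(k^6)$. Hence $\Gamma(c)\to+\infty$ as $k\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propn:real}]
Fix a small $k$, and let $c_0$ be the profile from Lemma \ref{lemma:disc}. Choose $\kappa<1$ so close to $1$ that $\kappa c_0$ is expanding. Apply Lemma \ref{lemma:smoothing} to $c_0$ with $K=\overline\Delta$, and put $c=\kappa\tilde c_0$. Multiplying a profile by $\kappa$ multiplies the eigenvalues by $\kappa$, and so maps $\overline\Delta$ to a compact subset of $\Delta$. For small $\epsilon$, the profile $c$ is therefore smooth and expanding, with $(\tau,d)\in\Delta$ everywhere.

Let $Z$ be the zero set of $b$, which is nonempty because $b$ changes sign. Let $U$ be the open set of those $\varphi$ at which $(\tau,d)\in\Delta_\RR$. For small $\epsilon$, the set $Z$ is so close to $\pi\ZZ$ that $\tau=0$ and $a\ne0$ on $Z$. By \eqref{eq:trdet}, $d=-a^2<0$ there, so $Z\subseteq U$. The complement of $U$ is compact and disjoint from $Z$, so it meets only finitely many components of the complement of $Z$. Shrinking these components slightly, we obtain finitely many disjoint compact intervals which cover the complement of $U$, have their endpoints in $U$, and on which $b\ne0$.

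On each of these intervals, let $\mathcal R$ be the open set of triples $(\varphi,c,c')$ for which $\im c\ne0$ and the pair \eqref{eq:trdet} lies in $\Delta_\RR$. By Remark \ref{rmk:control}, the fibre of $\mathcal R$ over $(\varphi,c(\varphi))$ is an affine copy of $\Delta_\RR$. It is path connected, and its convex hull is the corresponding copy of $\Delta$, which contains $c'(\varphi)$. A path in $\Delta_\RR$ joining the values of $(\tau,d)$ at the two endpoints provides the function $v$ required in Lemma \ref{lemma:gromov}.

Applying that lemma on each interval gives a $\mathcal C^1$ profile, as close to $c$ as we wish in the uniform norm, with $(\tau,d)\in\Delta_\RR$ everywhere. It is expanding if it is close enough to $c$. Both properties are open in the $\mathcal C^1$ norm, so they are shared by a smooth profile.
\end{proof}

\end{document}
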